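# Exact Rates for Stochastic Approximation with Noise Growing Along an Unbounded Solution Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite sample theory of linear TD($\lambda$) with arbitrary features rests on a stochastic approximation theorem for unbounded solution sets. That theorem assumes that the noise stays bounded along the set. We determine how far this assumption can be relaxed. For learning rates $t^{-\xi}$ with $\xi\in(1/2,1)$ and noise of size $\|w\|^p$ on the set, we find the exact worst-case $L^2$ rate. Convergence to the set is guaranteed if and only if $\xi>2p/(1+2p)$, and convergence to a point if and only if $\xi>2/3$. The lower bounds are attained by stochastic gradient descent on a Polyak–Łojasiewicz function in the plane. We also give a one-state problem on which linear Q-learning diverges almost surely under Robbins–Monro learning rates, although every trajectory of its ODE converges exponentially fast.

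## 1 Introduction

Stochastic approximation (SA, Benveniste et al., 1990) is the standard tool for analyzing reinforcement learning (RL) algorithms. When the mean ODE has a globally exponentially stable equilibrium, Lipschitz updates and square-summable learning rates are enough for convergence, even if the noise grows linearly with the iterate (cf. Borkar and Meyn, 2000).

Linearly dependent features replace the equilibrium with an unbounded set $W_*$. Xie et al. (2025) handle this case with a general theorem on SA, whose Lyapunov function is the squared distance to $W_*$. They propose the method for other linear RL algorithms as well. Their theorem needs a hypothesis that they themselves call "unnatural": Assumption A5, which makes the noise bounded on $W_*$. Lipschitz continuity alone gives only linear growth.

This paper establishes **the exact worst-case rate for every degree of growth between bounded and linear** (Theorems 1 and 2). The rate of Xie et al. (2025) survives square-root growth and fails for every larger power. Without A5, even linear Q-learning can satisfy all their other hypotheses and diverge almost surely (Theorem 3). The governing quantity is the sum of the learning rates raised to the power $3/2$, which the Robbins–Monro conditions do not control. Table 1 lists the rates.

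| | Growth | Exponent $\xi$ | $\mathbb E[d(w_t,W_*)^2]$ | Tight |
|---|---|---|---|---|
| Xie et al. (2025) | $p=0$ | $(1/2,1]$ | $t^{1-2\xi}\ln t$ | |
| Theorems 1, 2 | $p\le1$ | $(2/3,1)$ | $t^{-\xi}$ | ✓ |
| Theorems 1, 2 | $p<1$ | $2/3$ | $t^{-2/3}(\ln t)^{2p/(1-p)}$ | ✓ |
| Theorems 1, 2 | $p<1$ | $(1/2,2/3)$ | $t^{-\xi+p(2-3\xi)/(1-p)}$ | ✓ |
| Theorems 1, 2 | $p=1$ | $2/3$ | $t^{-2/3+\Theta(1)}$ | ✓ |
| Theorems 1, 2 | $p=1$ | $(1/2,2/3)$ | $\exp\Theta(t^{1-3\xi/2})$ | ✓ |

*Table 1: Worst-case rates when the noise grows with power $p$ along $W_*$. Constants depend on the instance and the learning rates. The upper bounds allow Markovian noise, and the lower bounds use i.i.d. signs.*

## 2 Background

**Notations.** Norms are Euclidean, and $x^\pm\doteq\max(\pm x,0)$. We write $d(w)\doteq d(w,W_*)$ for the distance to $W_*$ and $\Gamma(w)$ for the nearest point of $W_*$. The letters $c,C$ denote positive deterministic constants that do not depend on $t$ and may change between lines.

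**Stochastic Approximation.** Let $\{Y_t\}$ be a time-homogeneous Markov chain, and let $\mathbb E_t$ denote expectation given $Y_0,\dots,Y_t$. From a deterministic $w_0$, consider
$$w_{t+1}=w_t+\alpha_tH(w_t,Y_{t+1}).\tag{SA}$$
The following assumptions are those of Xie et al. (2025).

- **A1.** $H(\cdot,y)$ is Lipschitz uniformly in $y$, and $\sup_y\|H(0,y)\|<\infty$.
- **A2.** $\{Y_t\}$ has a unique stationary distribution. The mean of $H(w,\cdot)$ under it is denoted $h(w)$.
- **A3.** $W_*$ is a nonempty closed convex set.
- **A4.** For some $\mu>0$, $\langle w-\Gamma(w),h(w)\rangle\le-\mu\,d(w)^2$ holds almost surely at every iterate $w=w_t$.
- **LR.** $\alpha_t=\alpha/(t+t_0)^\xi$ with $\alpha,t_0>0$ and $\xi\in(1/2,1]$.

Their Assumption A5 asks for a matrix $X$ such that $Xw$ is bounded on $W_*$, and such that $\|Xw\|+1$ controls both $\|H(w,y)\|$ and the mixing error. For large $\alpha$ and $t_0$, their Theorem 3 then gives
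$$\mathbb E[d(w_t)^2]=O(t^{1-2\xi}\ln t).\tag{1}$$

**Linear Q-Learning.** With features $\phi$, a discount factor $\gamma$, and a fixed behavior policy, linear Q-learning is the instance of (SA) given by
$$w_{t+1}=w_t+\alpha_t\Big(R_{t+1}+\gamma\max_{a}\phi(S_{t+1},a)^\top w_t-\phi(S_t,A_t)^\top w_t\Big)\phi(S_t,A_t).$$

## 3 Main Results

We first embed A5 in a family of assumptions. For $p\in[0,1]$, let $G(w)\doteq d(w)+(1+\|w\|)^p$.

**Assumption A5($p$).** There is a $\tau\in[0,1)$ such that for all $w$, $y$, and $n\ge1$,
$$\|H(w,y)\|\le CG(w),\qquad \big\|\mathbb E[H(w,Y_n)\mid Y_0=y]-h(w)\big\|\le C\tau^nG(w).$$

**Assumption A6.** $h$ vanishes on $W_*$.

The original A5 implies A5(0), because it gives $\|Xw\|\le\|X\|d(w)+C$. At the other end, A5(1) follows from A1 whenever $\{Y_t\}$ is i.i.d., or is finite, irreducible, and aperiodic. Assumption A6 says that $W_*$ consists of solutions, as it does in both applications of Xie et al. (2025).

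A problem satisfying A1–A4, A5($p$), and A6 is called a *$p$-instance*. Define
$$\Lambda_t\doteq\sum_{i<t}\alpha_i^{3/2},\qquad K_p(s)\doteq\begin{cases}(1+s)^{1/(1-p)},&p<1,\\ e^s,&p=1.\end{cases}$$

**Upper Bound.**

**Theorem 1.** *Let LR hold, with $\alpha\ge4/\mu$ if $\xi=1$. Every $p$-instance satisfies*
$$\mathbb E[d(w_t)^2]\le C\alpha_tK_p(C\Lambda_t)^{2p},\qquad \mathbb E\|w_t\|^2\le CK_p(C\Lambda_t)^2.$$
*Moreover:*

*(a) If $\xi>2/3$, then $w_t$ converges almost surely to a random $w_\infty\in W_*$, and $\mathbb E\|w_t-w_\infty\|^2=O(t^{2-3\xi})$.*

*(b) If $p=0$, then $\mathbb E[d(w_t)^2]=O(\alpha_t)$ even without A6.*

*(c) If $h$ is affine, $W_*=h^{-1}(0)$, and A4 holds at every $w$, then $\mathbb E[d(w_t)^2]=O(\alpha_t)$ for all $p$.*

Section 5.1 gives the proof. Part (b) sharpens (1) under its original hypotheses. Part (c) shows that growth of the noise is harmless for affine mean fields.

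The heuristic behind the bound is as follows. The iterates fluctuate at distance $\sqrt{\alpha_t}\|w_t\|^p$ from $W_*$. A Lipschitz mean field can turn this distance into a velocity along $W_*$. Each step can then add $\alpha_t^{3/2}\|w_t\|^p$ to the norm, which in turn raises the noise.

**Lower Bound.** One might expect gradient fields to be immune, since the objective is constant on $W_*$ and has no average slope parallel to it. In fact they attain the worst case.

**Theorem 2.** *Let $p\in[0,1]$, $w=(x,z)$, $W_*=\mathbb R\times\{0\}$, and $\sigma(x)\doteq(1+x^2)^{p/2}$. There is a function $f$ with Lipschitz gradient and $z^2/4\le f(w)\le z^2$ such that*
$$H(w,y)=-\nabla f(w)+\big(0,\sigma(x)y\big),\qquad Y_t\ \text{i.i.d. uniform on }\{-1,1\},$$
*is a $p$-instance, with A4 holding at every $w$. There is also a constant $c_p>0$, depending only on $p$, such that the following hold for every $w_0$ and every schedule LR with $\xi<1$.*

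*(a) For all large $t$, $\mathbb E[d(w_t)^2]\ge c\,\alpha_tK_p(c_p\Lambda_t)^{2p}$.*

*(b) If $\xi\le2/3$, then almost surely $1+x_t\ge K_p(c_p\Lambda_t)$ for all large $t$, and*
$$\limsup_{t\to\infty}\frac{d(w_t)}{\sqrt{\alpha_t}\,K_p(c_p\Lambda_t)^p}>0.$$

*(c) If $\xi>2/3$, then almost surely $\|w_t-w_\infty\|^2\ge c\,t^{2-3\xi}$ for all large $t$.*

Section 5.2 gives the proof. By A4, $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge cf$. For $p=0$, the example satisfies the original A5 with $X=(0\ \ 1)$. So the hypotheses of Xie et al. (2025) allow $\|w_t\|\to\infty$, even for gradient descent with bounded additive noise.

**Corollary 1.** *Fix $p$ and a schedule LR with $\xi<1$.*

*(i) $\mathbb E[d(w_t)^2]\to0$ on every $p$-instance if and only if $\xi>2p/(1+2p)$.*

*(ii) $w_t$ converges almost surely on every $p$-instance if and only if $\xi>2/3$.*

*The rate (1) holds on every $p$-instance for all such schedules if and only if $p\le1/2$.*

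*Proof.* The sum $\Lambda_t$ has order $t^{1-3\xi/2}$, $\ln t$, or $1$ according as $\xi$ is below, at, or above $2/3$. Substituting into Theorems 1 and 2 gives Table 1, (i), and (ii). In the boundary case $p=1$, $\xi=2/3$, we multiply $H$ by a large constant, which amounts to enlarging $\alpha$ in Theorem 2(a).

For $p\le1/2$ and $\xi<2/3$, the exponent in Table 1 is at most $2-4\xi<1-2\xi$, and larger $\xi$ also satisfy (1). For $p>1/2$, claim (i) rules out convergence for some $\xi>1/2$. ∎

**Linear Q-Learning.** Consider an MDP with one state and four actions $(a,b)\in\{1,2\}\times\{-1,1\}$. The behavior policy is uniform, and
$$\phi(a,b)=(a,b),\qquad r(1,b)=2,\qquad r(2,b)=-1,\qquad\gamma=5/6.$$

**Theorem 3.** *Linear Q-learning on this problem is a $1$-instance with $W_*=h^{-1}(0)=[0,\infty)\times\{0\}$. Every solution of $\dot w=h(w)$ converges exponentially fast to a point of $W_*$. Yet for every $w_0$ and every schedule LR with $\xi\le2/3$, almost surely*
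$$\lim_{t\to\infty}\frac{\ln\|w_t\|}{\Lambda_t}=\limsup_{t\to\infty}\frac{\ln\big(d(w_t)/\sqrt{\alpha_t}\big)}{\Lambda_t}=\kappa\doteq\frac5{24}\sqrt{\frac{10}\pi}.$$

Section 5.3 gives the proof. For $\xi<2/3$, the distance to $W_*$ is therefore unbounded. For $\xi=2/3$, we get
$$\limsup_{t\to\infty}\frac{\ln d(w_t)}{\ln t}=\kappa\alpha^{3/2}-\frac13.$$
The distance then tends to zero if $\alpha<(32\pi)^{1/3}/5\approx0.93$, and is unbounded if $\alpha$ exceeds this value.

## 4 Related Works

The closest work is Xie et al. (2025), whose setting and Lyapunov function we use. Chen et al. (2025) treat seminorm contractions, with noise controlled by the seminorm. For convex objectives, linearly growing noise is compatible with bounded iterates (see Vaidyan et al., 2026). Theorem 2 shows that A4 cannot replace convexity in such results.

The closest counterexample we know is Example 3 of Tamizholi et al. (2026), where the noise also grows along a line of fixed points. There the growth is that of a multiplicative random walk, so it requires $\sum\alpha_t^2=\infty$, and it is driven by rare trajectories. Nguyen et al. (2026) also give a counterexample with multiplicative noise and learning rates that are not square summable. Our examples diverge almost surely inside the Robbins–Monro range.

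The exponent $2/3$ has appeared as a sufficient condition for convergence to a point under bounded noise. Bravo and Cominetti (2024) obtain it for nonexpansive maps, and Dereich and Kassing (2024) for bounded trajectories on Łojasiewicz landscapes. Theorem 1(a) is an analogue with Markovian and growing noise. To our knowledge, the threshold $2p/(1+2p)$ and the lower bounds are new.

Several ideas come from elsewhere. Noise-induced motion along a smooth manifold of equilibria, of order $\alpha_t^2$ per step, is studied by Katzenberger (1991) and Li et al. (2022). Zhang et al. (2024) show that nonsmooth contractive SA with a constant step $\alpha$ can have bias of order $\sqrt\alpha$. In Theorem 3, such a bias comes from maximization (Thrun and Schwartz, 1993) and accumulates along $W_*$. The function in Theorem 2 is a multiscale version of the Brownian ratchets of statistical physics (Reimann, 2002). We also use the Poisson equation (Benveniste et al., 1990) and an averaging argument in the spirit of Lamberton and Pagès (2002).

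## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 1

Let $\beta_t\doteq\alpha_t^2\ln(t+2)$, which is summable. We first reduce to martingale noise.

**Lemma 1.** *There is an adapted sequence with $\|\tilde w_t-w_t\|\le C\alpha_tG(w_t)$ and*
$$\tilde w_{t+1}=\tilde w_t+\alpha_th(w_t)+\alpha_tM_{t+1}+\varrho_t,\tag{2}$$
*where $\mathbb E_tM_{t+1}=0$, $\|M_{t+1}\|\le CG(w_t)$, and $\|\varrho_t\|\le C\beta_tG(w_t)$.*

See Section B.1. Since $G$ is 2-Lipschitz, $G(w_t)\le2G(\tilde w_t)$ for large $t$. It therefore suffices to bound
$$D_t\doteq\mathbb E[d(\tilde w_t)^2],\qquad N_t\doteq\big(1+\mathbb E\|\tilde w_t\|^2\big)^{1/2}.$$

**Lemma 2.** *For all $t$ beyond some $t_1$,*
$$D_{t+1}\le(1-\mu\alpha_t/2)D_t+C\alpha_t^2N_t^{2p},\tag{3}$$
$$N_{t+1}\le(1+C\beta_t)N_t+C\alpha_t\sqrt{D_t}.\tag{4}$$
*Only (4) uses A6.*

See Section B.2. Enlarge $t_1$ so that $\alpha_t-\alpha_{t+1}\le\mu\alpha_t^2/4$ and $\mu\alpha_t\le1$ for $t\ge t_1$. Let $\bar N_t\doteq\max_{t_1\le i\le t}N_i$. For a large enough $C_1$, induction in (3) gives
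$$D_t\le C_1\alpha_t\bar N_t^{2p}.\tag{5}$$
This proves (b).

Inserting (5) into (4) gives $\bar N_{t+1}\le(1+C\beta_t)\bar N_t+C\alpha_t^{3/2}\bar N_t^p$. Let $n_t$ be $\bar N_t$ divided by the bounded product $\prod_{t_1\le i<t}(1+C\beta_i)$. Then
$$n_{t+1}\le n_t+C\alpha_t^{3/2}n_t^p.$$
By concavity, $n_t^{1-p}$ (or $\ln n_t$ if $p=1$) increases by at most $C\alpha_t^{3/2}$ per step. Hence $\bar N_t\le CK_p(C\Lambda_t)$, and the two main bounds follow.

For (a), $N_t$ is bounded and $\|h(w_t)\|\le Cd(w_t)$. Sum the three increments in (2) from $t$ to infinity. The first and third series converge absolutely, and the second is an $L^2$-bounded martingale. Their $L^2$ norms are $O(t^{1-3\xi/2})$, $O(t^{1/2-\xi})$, and $O(t^{1-2\xi}\ln t)$, and the first dominates. Also $\sum_t\mathbb E\|\tilde w_t-w_t\|^2<\infty$, so $w_t$ has the same limit as $\tilde w_t$. The limit lies in $W_*$ by (5).

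For (c), write $h(w)=A(w-w_*)$. By A4, $v^\top Av<0$ for every nonzero $v\perp\ker A$. Hence $\ker A\cap\operatorname{col}A=\{0\}$. Let $Q$ be the projection onto $\ker A$ along $\operatorname{col}A$. Then $Qh=0$ and $\|w\|\le\|Qw\|+C(1+d(w))$. By (2) and (3), the quantity $1+\mathbb E\|Q\tilde w_t\|^2+D_t$ grows by a factor of at most $1+C\beta_t$ per step. So $N_t$ is bounded, and (5) applies. ∎

### 5.2 Proof of Theorem 2

We add sawtooth perturbations to $z^2/2$ at geometrically many scales. At each scale, fluctuations of $z$ switch between two profiles, which together move $x$ forward by one tooth.

**Teeth.** Fix a smooth 1-periodic function $F_1$ with $F_1(u)=u$ on $[0,1/2]$, and put $F_2(u)\doteq-F_1(-u)$. Both vanish on $\mathbb Z$. Also $F_1'=1$ on $[0,1/2]$ and $F_2'=1$ on $[1/2,1]$.

**Switches.** Fix smooth $g_1,g_2\ge0$ supported in $[1,9]$, with $g_1=1$ on $[2,4]$, $g_2=1$ on $[6,8]$, and $g_1+g_2=1$ on $[2,8]$.

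**Scales.** For a large integer $T$, let $L\doteq T^2$ and $\ell_k\doteq L^{-k}$. Define
$$\Psi(u,v)\doteq-\sum_{k\ge0}\ell_k^2\sum_{i=1}^2g_i(v/\ell_k)F_i(u/\ell_k),\qquad U(x)\doteq\int_0^x\frac{ds}{\sigma(s)},$$
$$f(x,z)\doteq\frac{z^2}2+\epsilon\,\sigma(x)^2\,\Psi\Big(U(x),\frac z{\sigma(x)}\Big).$$
We choose a small absolute constant $\epsilon$ first and $T$ afterwards.

**Lemma 3.** *For small $\epsilon$ and every $T\ge16$, the function $f$ has Lipschitz gradient and $z^2/4\le f\le z^2$. The problem is a $p$-instance, and A4 holds everywhere with $\mu=1/2$.*

See Section C.1. We follow the iterates in the coordinates $u_t\doteq U(x_t)$ and $v_t\doteq z_t/\sigma(x_t)$. Call an adapted real sequence *regular* if, starting from a bounded value at some deterministic time,
$$v_{t+1}=\big(1-\alpha_t(1+\eta_t)\big)v_t+\alpha_tm_{t+1}+e_t.\tag{6}$$
Here $\eta_t$ is adapted, $|\eta_t|\le1/20$, $\mathbb E_tm_{t+1}=0$, $|m_{t+1}|\le1$, and $|e_t|\le C\alpha_t^2$.

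**Lemma 4.** *For small $\epsilon$ and every $T\ge16$, the sequence $v_t$ is regular with $m_t=Y_t$.*

See Section C.2. The next lemma is the main step.

**Lemma 5.** *For a suitable absolute $T$ there is an absolute $c_0>0$ such that, almost surely, for all large $t$,*
$$u_t-u_{\lfloor t/2\rfloor}\ge c_0\big(\Lambda_t-\Lambda_{\lfloor t/2\rfloor}\big).\tag{7}$$
*Moreover, almost surely $v_t\ge\sqrt{\alpha_t}$ infinitely often.*

See Section C.3. Suppose $\xi\le2/3$. Telescoping (7) gives $u_t\ge c_0\Lambda_t/2$ eventually. For $x\ge0$ we have $\sigma(x)\ge(1+x)^p/\sqrt2$. Integrating this in the definition of $U$ gives $1+x_t\ge K_p(c_p\Lambda_t)$ eventually. Since $d(w_t)=\sigma(x_t)|v_t|$, part (b) follows.

By Lemma 8 in Appendix A, $\Pr(|v_t|\ge c\sqrt{\alpha_t})\ge c$ for large $t$. When $\xi\le2/3$, the lower bound on $x_t$ holds with probability tending to one, which proves (a). When $\xi>2/3$, the sum $\Lambda_t$ is bounded, and (a) follows from $\sigma\ge1$.

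For (c), apply (7) at times $2t,4t,\dots$ and use that $U$ is increasing and 1-Lipschitz:
$$x_\infty-x_t\ge u_\infty-u_t\ge c_0(\Lambda_\infty-\Lambda_t)\ge c\,t^{1-3\xi/2}.\qquad∎$$

### 5.3 Proof of Theorem 3

Write $w=(x,z)$ and $r_a\doteq r(a,b)$. The largest action value is $2x+x^-+|z|$. Hence
$$H(w,(a,b))=\Big(\frac{r_a}3(3+x)+\frac56(x^-+|z|)-bz\Big)(a,b).\tag{8}$$
Averaging over the four actions gives
$$h(w)=\Big(\frac54(x^-+|z|),\,-z\Big).$$
Its zero set is $W_*$. Since $w-\Gamma(w)=(-x^-,z)$, A4 holds everywhere with $\mu=1$. The actions are i.i.d. and $H$ is Lipschitz, so this is a $1$-instance. Along the ODE, $d(w)$ decays exponentially and $\|\dot w\|\le Cd(w)$. Thus every solution converges exponentially fast.

The iterates first align with the ray $W_*$.

**Lemma 6.** *Almost surely, $d(w_t)/(1+\|w_t\|)\to0$.*

See Section D.1. Consequently $\sigma_t\doteq3+x_t$ is eventually at least 2, and we may set $v_t\doteq z_t/\sigma_t$.

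**Lemma 7.** *Let $\xi\le2/3$ and $\varsigma\doteq\sqrt5/6$. Almost surely, $|v_t|=O(\sqrt{\alpha_t\ln t})$ and*
$$\ln\sigma_t=\frac54\sum_{i<t}\alpha_i\Big(\frac{x_i^-}{\sigma_i}+|v_i|\Big)+O(1),\qquad\frac1{\Lambda_t}\sum_{i<t}\alpha_i|v_i|\to\varsigma\sqrt{\frac2\pi},\tag{9}$$
*where the sums start at a sufficiently late time.*

See Section D.2. By (9), $\sigma_t\to\infty$, so $x_t^-=0$ eventually. Therefore $\ln\sigma_t/\Lambda_t\to\frac54\varsigma\sqrt{2/\pi}=\kappa$, and Lemma 6 gives $\|w_t\|/\sigma_t\to1$.

The limit in (9) also forces $\limsup_t|v_t|/\sqrt{\alpha_t}>0$. Eventually $d(w_t)=\sigma_t|v_t|$. Together with $|v_t|=O(\sqrt{\alpha_t\ln t})$ and $\ln\ln t=o(\Lambda_t)$, this proves the second equality of the theorem. ∎

## 6 Conclusion

The bounded-noise assumption behind the analysis of TD with arbitrary features can be weakened to square-root growth over the whole Robbins–Monro range, and no further. Linear growth is safe for affine mean fields and for $\xi>2/3$.

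The results have two limitations. The rates are exact in $t$, but we do not optimize the constants, and those of Theorem 2 are very small. Also, the discount factor in Theorem 3 is tuned to produce a ray of solutions, since redundant features alone do not make the noise grow. It remains open which natural structures, beyond affinity and convexity, rule out the drift of order $\alpha_t^{3/2}$.

## A Auxiliary Lemmas and Notations

We use three known facts.

**F1** (Robbins and Siegmund, 1971). Suppose $V_t,a_t\ge0$ are adapted and $\mathbb E_tV_{t+1}\le V_t-a_t+b_t$, where $b_t\ge0$ is deterministic and summable. Then almost surely $V_t$ converges and $\sum a_t<\infty$.

**F2** (Cameron–Martin and small ball bounds; see Li and Shao, 2001). Let $\mathcal B$ be a standard Brownian motion and $S\ge1$. There is an absolute $C$ such that, for every Lipschitz $\chi$ with $\chi(0)=0$,
$$\Pr\Big(\sup_{[0,S]}|\mathcal B-\chi|<\tfrac1{10}\Big)\ge\exp\Big(-\tfrac12\int_0^S(\chi')^2-CS\Big).$$

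**F3** (Chen et al., 2011, Lemma 2.4, after rescaling). For $\varsigma>0$, the equation
$$\varsigma^2\varphi''(s)-s\varphi'(s)=|s|-\varsigma\sqrt{2/\pi}$$
has a solution with $\varphi(0)=0$, with $\varphi'$ and $\varphi''$ bounded, and with $\varphi''$ Lipschitz.

**Lemma 8.** *Let $\xi<1$ and let $v_t$ be regular. Then $\Pr(|v_t|>s\sqrt{\alpha_t})\le Ce^{-cs^2}$ for all $s\ge0$. In particular, $|v_t|=O(\sqrt{\alpha_t\ln t})$ almost surely. If also $m_t^2\equiv1$, then $\Pr(|v_t|\ge c\sqrt{\alpha_t})\ge c$ for large $t$.*

*Proof.* For $\theta\ge0$ and $t$ beyond some $t_1$, Hoeffding's lemma gives
$$\mathbb E_t\cosh(\theta v_{t+1})\le e^{C(\theta+\theta^2)\alpha_t^2}\cosh\big(\theta(1-\alpha_t/2)v_t\big).$$
Let $P_{i,t}\doteq\prod_{j=i}^{t-1}(1-\alpha_j/2)$. The induction used for (5) shows that
$$P_{t_1,t}+\sum_{t_1\le i<t}\alpha_i^2P_{i+1,t}=O(\alpha_t).$$
Iterating backward thus gives $\mathbb E\cosh(\theta v_t)\le e^{C(\theta+\theta^2)\alpha_t}$. Chernoff's bound and Borel–Cantelli prove the first two claims.

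If $m_t^2\equiv1$, then $\mathbb Ev_{t+1}^2\ge(1-3\alpha_t)\mathbb Ev_t^2+\alpha_t^2/2$ for large $t$. By induction, $\mathbb Ev_t^2\ge c\alpha_t$. Since $\mathbb Ev_t^4\le C\alpha_t^2$, the Paley–Zygmund inequality gives the last claim. ∎

## B Proofs in Section 5.1

### B.1 Proof of Lemma 1

Define
$$\hat H(w,y)\doteq\sum_{n\ge1}\big(\mathbb E[H(w,Y_n)\mid Y_0=y]-h(w)\big).$$
By A5($p$), $\|\hat H(w,y)\|\le CG(w)$. Bounding the first $n$ terms by A1 and the rest by A5($p$) gives
$$\|\hat H(w,y)-\hat H(w',y)\|\le Cn\|w-w'\|+C\tau^n\big(G(w)+G(w')\big).$$
Take $(w,w')=(w_t,w_{t+1})$ and $n=O(\ln(t+2))$ with $\tau^n\le1/(t+2)$. The right side is then at most $C\alpha_t\ln(t+2)G(w_t)$.

Now set
$$\begin{aligned}\tilde w_t&\doteq w_t+\alpha_t\hat H(w_t,Y_t),\\ M_{t+1}&\doteq H(w_t,Y_{t+1})-h(w_t)+\hat H(w_t,Y_{t+1})-\hat H(w_t,Y_t),\\ \varrho_t&\doteq\alpha_{t+1}\hat H(w_{t+1},Y_{t+1})-\alpha_t\hat H(w_t,Y_{t+1}).\end{aligned}$$
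Then (2) holds, and $\mathbb E_tM_{t+1}=0$ by the Markov property. The bound on $\varrho_t$ follows from the estimate above and $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$. ∎

### B.2 Proof of Lemma 2

Write $G_t\doteq G(\tilde w_t)$. The map $w\mapsto w-\Gamma(w)$ is nonexpansive, so A4 and Lemma 1 give
$$\langle\tilde w_t-\Gamma(\tilde w_t),h(w_t)\rangle\le-\mu d(w_t)^2+C\alpha_tG_t^2\le-\frac\mu2d(\tilde w_t)^2+C\alpha_tG_t^2.$$
By Young's inequality, $2d(\tilde w_t)\|\varrho_t\|\le\frac\mu4\alpha_td(\tilde w_t)^2+C\alpha_t^2G_t^2$. Expanding $d(\tilde w_{t+1})^2\le\|\tilde w_{t+1}-\Gamma(\tilde w_t)\|^2$ therefore yields
$$\mathbb E_t[d(\tilde w_{t+1})^2]\le\big(1-\tfrac34\mu\alpha_t\big)d(\tilde w_t)^2+C\alpha_t^2G_t^2.$$
Jensen's inequality gives $\mathbb EG_t^2\le C(D_t+N_t^{2p})$, and (3) follows for large $t$.

By A1 and A6, $\|h(w_t)\|\le Cd(\tilde w_t)+C\alpha_tG_t$. Also $G_t\le C(1+\|\tilde w_t\|)$. Squaring (2) and applying Cauchy–Schwarz gives
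$$N_{t+1}^2\le(1+C\beta_t)N_t^2+C\alpha_tN_t\sqrt{D_t},$$
which implies (4). ∎

## C Proofs in Section 5.2

In this appendix, $c$ and $C$ are absolute. In particular, they do not depend on $T$. How large $t$ must be may depend on all parameters.

### C.1 Proof of Lemma 3

The $k$-th term of $\Psi$ is supported in the strip $\ell_k\le v\le9\ell_k$, and these strips are disjoint. Hence $\Psi$ is $C^1$, vanishes unless $0<v<9$, and satisfies
$$|\Psi|\le Cv^2,\qquad\|\nabla\Psi\|\le C|v|,\qquad\|\nabla^2\Psi\|\le C\ \text{ for }v\ne0.\tag{10}$$
With $u=U(x)$ and $v=z/\sigma(x)$, differentiation gives $\partial_zf=\sigma(x)(v+\epsilon\Psi_v)$ and $-\partial_xf=\sigma(x)q(x,v)$, where
$$q(x,v)\doteq-\epsilon\big[\Psi_u+\sigma'(x)(2\Psi-v\Psi_v)\big].\tag{11}$$

A function of the form $\sigma(x)\Theta(u,v)$ has $x$-derivative $\sigma'\Theta+\Theta_u-\sigma'v\Theta_v$ and $z$-derivative $\Theta_v$. We also have $|\sigma'|\le1$ and $|\sigma\sigma''|\le1$. By (10), the continuous field $\nabla f$ thus has bounded derivatives off the line $z=0$, so it is Lipschitz.

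The same bounds give
$$|f-z^2/2|\le C\epsilon z^2,\qquad\|\nabla f-(0,z)\|\le C\epsilon|z|.$$
For small $\epsilon$, these imply the bounds on $f$, A4, and A6. The other assumptions hold because the noise is i.i.d. and $\sigma$ is Lipschitz with $\sigma(x)\le(1+|x|)^p$. ∎

### C.2 Proof of Lemma 4

Let $q_t\doteq q(x_t,v_t)$. By (10) and (11), $|q_t|\le C\epsilon\min(|v_t|,1)$. The first coordinate evolves as $x_{t+1}=x_t+\alpha_t\sigma(x_t)q_t$. Between $x_t$ and $x_{t+1}$, we thus have $\sigma/\sigma(x_t)=1+O(\epsilon\alpha_t)$. For large $t$, it follows that
$$u_{t+1}-u_t=\alpha_tq_t\big(1+O(\alpha_t)\big),\tag{12}$$
$$v_{t+1}=\frac{\sigma(x_t)}{\sigma(x_{t+1})}\big(v_t-\alpha_t(v_t+\epsilon\Psi_v)+\alpha_tY_{t+1}\big).$$
The ratio is known at time $t$, and $|\Psi_v|\le C|v_t|$. So (6) holds with $|\eta_t|\le C\epsilon$ and $|e_t|\le C\alpha_t^2$. We fix $\epsilon$ so that $C\epsilon\le1/20$ and Lemma 3 applies. ∎

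### C.3 Proof of Lemma 5

Fix a large $t$ and let $t'\doteq\lfloor t/2\rfloor$. Choose the scale $\ell=\ell_k$ with $\sqrt{\alpha_{t'}}\le\ell<L\sqrt{\alpha_{t'}}$. Put $\bar u_i\doteq u_i/\ell$ and $\bar v_i\doteq v_i/\ell$. We track the *counter* $\lfloor\bar u_i\rfloor$.

Split the steps from $t'$ to $t$ into consecutive blocks, closing a block as soon as its learning rates sum to at least $T$. This gives $J$ complete blocks and at most one incomplete block, where
$$J=\frac{1+o(1)}T\sum_{t'\le i<t}\alpha_i=\Theta(t^{1-\xi}).$$
For a block starting at time $i_0$, define
$$s_i\doteq\sum_{i_0\le n<i}\alpha_n,\qquad B_i\doteq\frac1\ell\sum_{i_0\le n<i}\alpha_nY_{n+1},\qquad\rho\doteq\frac\ell{\sqrt{\alpha_{i_0}}}\in[1,2L].$$
For block $j$, let $A_j\doteq|\bar v_{i_0}|$, $A_j^*\doteq\max_i|\bar v_i|$, and $Z_j\doteq\max_i|B_i|$. The maxima include both endpoints of the block. Call the block *calm* if $A_j^*<L$.

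**Step 1: The counter cannot decrease in a calm block.** By (10) and (11), $\sigma(x)q(x,v)$ is Lipschitz in $x$ uniformly in $v$. So $x\mapsto x+\alpha_i\sigma(x)q(x,v_i)$ is increasing for large $i$. This gives a barrier property:
$$x_i\ge x^*\ \text{ and }\ q(x^*,v_i)\ge0\quad\Longrightarrow\quad x_{i+1}\ge x^*.\tag{13}$$
Suppose $U(x^*)\in\ell\mathbb Z$ and $v<L\ell$. Only scales $\ell_n\le\ell$ contribute to $\Psi$ there, and $U(x^*)/\ell_n$ is an integer for each of them. At integers, $F_1=F_2=0$ and $F_1'=F_2'=1$. Thus $\Psi=\Psi_v=0$ and $\Psi_u\le0$, so $q(x^*,v)\ge0$ and (13) applies.

In a block that is not calm, (12) shows that the counter falls by at most $CTA_j^*$.

**Step 2: Bounding the losses.** Let $\Pi_{n,i}\doteq\prod_{l=n}^{i-1}(1-\alpha_l(1+\eta_l))$. These weights lie in $[0,1]$ and increase with $n$. For any sequence with $b_{i_0}=0$, summation by parts gives the pathwise bound
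$$\Big|\sum_{i_0\le n<i}\Pi_{n+1,i}(b_{n+1}-b_n)\Big|\le2\max_{i_0\le n\le i}|b_n|.\tag{14}$$
The errors $|e_n|/\ell$ sum to $o(1)$ over a block. Solving (6) and using (14) therefore gives
$$A_j^*\le A_j+2Z_j+1,\qquad A_{j+1}\le A_j/2+2Z_j+1.$$
Let $\hat Z_j\doteq Z_j\mathbb I\{Z_j>L/20\}$ and $\hat A_j\doteq(A_j-L/5-2)^+$. Then
$$\hat A_{j+1}\le\hat A_j/2+2\hat Z_j,\qquad A_j^*\le\hat A_j+2\hat Z_j+L/2.$$
If block $j$ is not calm, the second inequality gives $A_j^*\le2\hat A_j+4\hat Z_j$. Summing the first gives $\sum_j\hat A_j\le2A_1+4\sum_j\hat Z_j$. Hence
$$\sum_{j\le J}A_j^*\,\mathbb I\{A_j^*\ge L\}\le4A_1+12\sum_{j\le J}\hat Z_j.\tag{15}$$

**Step 3: A noise pattern that advances the counter.** Let $\omega$ equal 3 on $[0,T/2]$, equal 7 on $[3T/4,\infty)$, and be linear in between. Put $\chi(s)\doteq\int_0^s(\omega'+\omega)$, so that $|\chi'|\le8$. Let $\mathcal G_j$ be the event that $|B_i-\chi(s_i)|\le1/10$ throughout block $j$.

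Suppose the block is calm and $\mathcal G_j$ occurs. Set $\Delta_i\doteq\bar v_i-\omega(s_i)$ and $b_i\doteq B_i-\chi(s_i)$. By (6),
$$\Delta_{i+1}=\big(1-\alpha_i(1+\eta_i)\big)\Delta_i-\alpha_i\eta_i\omega(s_i)+b_{i+1}-b_i+o(\alpha_i).$$
We have $\sum_n\Pi_{n+1,i}\alpha_n(1+\eta_n)\le1$ by telescoping, and $|\eta_n|\le(1+\eta_n)/19$. Together with (14), this gives
$$|\Delta_i|\le(L+3)e^{-19s_i/20}+\frac7{19}+\frac15+o(1).$$
For large $T$, the right side is below 1 once $s_i\ge T/4$. From then on $\bar v_i\in[2,8]$. For $v/\ell\in[2,8]$ and $u=U(x)$, formula (11) reads
$$\frac{q(x,v)}\ell=\epsilon\sum_{n=1}^2g_n(v/\ell)F_n'(u/\ell)+O(\ell).\tag{16}$$

Let $\nu$ be the counter at the start of the block, and take $T\ge8/\epsilon$. By Step 1, $\bar u_i\ge\nu$ throughout the block. The advance now takes place in three stages.

1. While $s_i\in[T/4,T/2]$, we have $\bar v_i\in[2,4]$. By (12) and (16), $\bar u_i$ gains at least $\epsilon\alpha_i/2$ per step as long as it lies in $[\nu,\nu+1/2]$. So it reaches $\nu+1/2$.
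2. At $u/\ell=\nu+1/2$, expression (16) equals $\epsilon+O(\ell)>0$. By (13), $\bar u_i$ stays at or above $\nu+1/2$ for the rest of the block.
3. While $s_i\ge3T/4$, we have $\bar v_i\in[6,8]$. The first argument, with $F_2$ in place of $F_1$, carries $\bar u_i$ to $\nu+1$.

By Step 1, the counter ends the block at $\nu+1$ or higher.

**Step 4: Gains outweigh losses in expectation.** Since $\xi<1$, the ratios $\alpha_i/\alpha_{i_0}$ tend to 1 uniformly within blocks. By Donsker's theorem, the interpolation of the points $(s_i,\rho B_i)$ converges weakly to Brownian motion along any sequence of blocks with $t\to\infty$.

Apply F2 to $\rho\chi$. Because $\rho\ge1$ and its range $[1,2L]$ is compact, we obtain, for large $t$ and all $j\le J$,
$$\Pr(\mathcal G_j)\ge e^{-C\rho^2T}.$$
The squared increments of $B$ sum to at most $2T/\rho^2$ over a block. Hoeffding's maximal inequality gives $\Pr(Z_j>s)\le2e^{-s^2\rho^2/(4T)}$. By Cauchy–Schwarz and $L=T^2$,
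$$\mathbb E\hat Z_j\le C\sqrt T\,e^{-c\rho^2T^3}.$$

By Steps 1 and 3 and by (15), the counter increases over the complete blocks by at least
$$\sum_{j\le J}\Big(\mathbb I_{\mathcal G_j}-C_2TA_j^*\,\mathbb I\{A_j^*\ge L\}\Big)\ge\sum_{j\le J}\big(\mathbb I_{\mathcal G_j}-12C_2T\hat Z_j\big)-4C_2TA_1,\tag{17}$$
where $C_2\ge1$ is absolute. Since $T^3$ dominates $T$, we can fix $T$ so that every summand on the right has mean at least an absolute $c_*>0$, for all $\rho\in[1,2L]$.

**Step 5: Concentration.** The summands on the right of (17) depend on disjoint sets of signs, so they are independent. Their moments of every order are uniformly bounded. By Rosenthal's inequality, their sum is below $c_*J/2$ with probability $O(J^{-n})$ for every $n$. These probabilities are summable in $t$.

By Lemma 8, both $A_1$ and the loss in the incomplete block are almost surely $O(\sqrt{\ln t})=o(J)$. Borel–Cantelli now gives $u_t-u_{t'}\ge c_*\ell J/3$ for all large $t$, almost surely. Since $\ell\ge\sqrt{\alpha_i}$ for $i\ge t'$, inequality (7) holds with $c_0=c_*/(4T)$.

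Finally, the left side of (17) is positive, so $\mathcal G_j$ occurs in some calm block. That block contains a time with $v_i\ge2\ell\ge\sqrt{\alpha_i}$. ∎

## D Proofs in Section 5.3

### D.1 Proof of Lemma 6

Let $V(w)\doteq d(w)^2/(1+\|w\|^2)\in[0,1)$ and $V_t\doteq V(w_t)$. Since $\langle\Gamma(w),h(w)\rangle\ge0$, Assumption A4 gives
$$\langle\nabla V,h\rangle\le\frac{2(1-V)\langle w-\Gamma(w),h\rangle}{1+\|w\|^2}\le-2V(1-V).$$
On the ball of radius $(1+\|w\|)/2$ around $w$, the gradient $\nabla V$ has Lipschitz constant $O((1+\|w\|)^{-2})$. Hence, for large $t$,
$$\mathbb E_tV_{t+1}\le V_t-2\alpha_tV_t(1-V_t)+C\alpha_t^2.$$
By F1, $V_t$ converges almost surely to 0 or to 1.

If $V_t\ge1/2$ and $t$ is large, then $d(w_t)^2\ge1/2$ and
$$\mathbb E_t[d(w_{t+1})^2]\le(1-2\alpha_t)d(w_t)^2+C\alpha_t^2(1+\|w_t\|^2)\le(1-\alpha_t)d(w_t)^2.$$
For large $t_1$, it follows that
$$\Pr\big(V_i\ge1/2\text{ for all }i\in[t_1,t]\big)\le2\,\mathbb E[d(w_{t_1})^2]\prod_{t_1\le i<t}(1-\alpha_i)\to0.$$
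This excludes the limit 1. ∎

### D.2 Proof of Lemma 7

Fix a small $\epsilon_0>0$. By Lemma 6, it suffices to argue, for each large $t_1$, on the event that $V_t\le\epsilon_0$ for all $t\ge t_1$. We stop all martingales at the first violation. After that time, we continue $v_t$ by (6) with $\eta=m=e=0$.

Before the violation, $\sigma_t\ge2$ and $\|H(w_t,\cdot)\|\le C\sigma_t$. Also $\theta_t\doteq d(w_t)/\sigma_t\le C\sqrt{\epsilon_0}$, and $\theta_t\to0$ on our event. Write $H(w_t,Y_{t+1})=(H_1,H_2)$ and $h(w_t)=(h_1,h_2)$. Taylor expansion gives
$$\ln\sigma_{t+1}=\ln\sigma_t+\alpha_t\frac{H_1}{\sigma_t}+O(\alpha_t^2),\qquad v_{t+1}=v_t+\alpha_t\frac{H_2-v_tH_1}{\sigma_t}+O(\alpha_t^2).$$
Martingales with increments $O(\alpha_t)$ converge almost surely. The first expansion therefore proves the first part of (9).

By (8), the second expansion has the form (6) with
$$\eta_t=h_1/\sigma_t=O(\theta_t),\qquad m_{t+1}=b\,r_a/3+O(\theta_t),$$
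where $(a,b)=Y_{t+1}$. For small $\epsilon_0$ the sequence $v_t$ is regular, so Lemma 8 gives $|v_t|=O(\sqrt{\alpha_t\ln t})$. Moreover, $\mathbb E_tm_{t+1}^2\to5/18=2\varsigma^2$.

Take $\varphi$ from F3 and define $\Phi_t(v)\doteq\sqrt{\alpha_t}\,\varphi(v/\sqrt{\alpha_t})$. Then
$$|\Phi_t(v)|\le C|v|,\qquad|\Phi_{t+1}(v)-\Phi_t(v)|\le C|v|/t=o(\alpha_t)|v|.$$
Expand $\Phi_t(v_{t+1})$ to second order around $v_t$. Since $\varphi''$ is Lipschitz and $v_{t+1}-v_t=O(\alpha_t)$, the remainder is $O(\alpha_t^2)$. With $s=v_t/\sqrt{\alpha_t}$, we get
$$\begin{aligned}\mathbb E_t\Phi_{t+1}(v_{t+1})-\Phi_t(v_t)&=\alpha_t^{3/2}\big(\varsigma^2\varphi''(s)-s\varphi'(s)\big)+o\big(\alpha_t|v_t|+\alpha_t^{3/2}\big)\\&=(1+o(1))\,\alpha_t|v_t|-\big(\varsigma\sqrt{2/\pi}+o(1)\big)\alpha_t^{3/2}.\end{aligned}$$
The sequence $\Phi_t(v_t)$ is bounded, and its martingale part has increments $O(\alpha_t)$. So the partial sums of the last line are almost surely bounded. Dividing them by $\Lambda_t\to\infty$ proves the second part of (9). ∎
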